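# Time–space lower bounds for approximate β-assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bipartite graph $G$ of jobs and workers, a $\beta$-assignment gives every job to an adjacent worker, and $\beta(G)$ is the least possible maximum load. Consider graphs with $n$ jobs, $2n$ workers and $\beta(G)=1$, given by a read-only adjacency matrix. This paper proves that for every $\varepsilon>0$ there is a $\sigma>0$ with the following property for large $n$. If a randomized algorithm with worst-case time $\tau$ and $M$ bits of memory prints, with probability $2/3$, a $\beta$-assignment of load at most $n^{\sigma}$ on a write-only output, then $\tau M\ge n^{3-\varepsilon}$. The exponent 3 is best possible. The same bound holds for the bottleneck and the weighted problems with weights 0 and 1. For sparse graphs given by adjacency lists, the bound is $n^{2-\varepsilon}$.

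*Keywords:* Assignment; Load balancing; Branching program; Time–space tradeoff

## 1. Introduction

Chang and Ho [7] studied how to distribute jobs evenly among the workers qualified for them. The data form a bipartite graph $G=(S,T,E)$ with job set $S$ and worker set $T$. A set $X\subseteq E$ is a *$\beta$-assignment* if it meets every job exactly once, and a *partial $\beta$-assignment* if it meets every job at most once. Its *load* $\beta(X)$ is the largest number of its edges at one worker. The *cardinality* problem asks for a $\beta$-assignment of the least load, which is written $\beta(G)$. When edges have weights, the *bottleneck* and the *weighted* problems ask, among the $\beta$-assignments of load $\beta(G)$, for one with the largest minimum weight and the largest total weight, respectively.

The algorithms of [7] take $O(|S||E|)$ time for the first two problems and $O(|S|^2|T|+|S||T|^2)$ time for the third. These bounds are cubic in the number of vertices. For polynomially bounded integer weights, the flow algorithm of Chen et al. [8] now solves all three problems in almost linear time. All these methods keep at least a whole assignment in memory. The question considered here is whether the cubic bounds can be improved with little memory, if a poor approximation of $\beta(G)$ is accepted.

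The model is the *branching program*. A program with time $\tau$ and space $M\ge1$ has $\tau+1$ layers, each with at most $2^M$ nodes, and one start node. Each node outside the last layer queries an entry of the input and has one arc to the next layer for each answer. An arc may print one job–worker pair. A randomized program is a probability distribution on such programs. The model covers random access machines with read-only input, write-only output and $M$ bits of memory.

Borodin and Cook [6] introduced the standard method for lower bounds in this model, and Beame [3] obtained the tight quadratic bound for sorting. For matchings, Behnezhad, Roghani and Rubinstein [4,5] and Azarmehr et al. [2] proved query lower bounds. These reach $n^{2-\varepsilon}$ for estimating the maximum matching size within $\gamma n$, where $\gamma>0$ depends on $\varepsilon$. They concern nearly exact matchings, and a query bound cannot exceed the size of the input. For large approximation factors of the load, Konrad and Rosén [10] and Assadi et al. [1] proved lower bounds on one-way communication. Those bounds do not apply when the input can be read again.

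This paper proves that time multiplied by space must be at least $n^{3-\varepsilon}$, even if $\beta(G)=1$ and the output may have load $n^{\sigma}$, for a small $\sigma=\sigma(\varepsilon)>0$ (Theorem 4.3). Thus, with $n^{o(1)}$ memory, no constant, polylogarithmic or $n^{o(1)}$ approximation runs in time $n^{3-\Omega(1)}$. With $O(n\log n)$ memory, load $n^\sigma$ is attainable in $O(n^2)$ time, so the exponent is optimal.

The construction uses several earlier ideas. Layers joined by rare edges, with vertices that divert random walks, come from [4]. Nested levels with fewer and fewer discovered cycles come from [5], and the treatment of non-edges follows the pseudo edges of [2]. Sets of jobs with few neighbors outside one matching are the subject of [1]. The new ingredients are a construction whose hidden edges remain necessary under polynomial overload, and a simulation (Section 3) that fails with exponentially small probability, as the method of [6] requires.

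## 2. The random instances

Fix $0<\varepsilon<1$ and put
$$K=\lceil 50/\varepsilon\rceil,\quad \delta=1/K,\quad L=K^K,\quad N=KL,\quad \sigma=\delta^{K+1}2^{-N-1}.$$
Throughout, $n$ is sufficiently large and implied constants depend only on $\varepsilon$. For $0\le \ell\le K$ let
$$D_\ell=n^{\delta^{K+1-\ell}},\qquad \Delta_\ell=2^{N+1}D_\ell .$$
Thus $D_K=n^\delta$ and $D_{\ell-1}=D_\ell^{\delta}$. Write $Q=D_0$ and $r=D_1$. Let $d_0=0$, and let $d_i=2^iD_{\lceil i/L\rceil}$ for $1\le i\le N$. Note that $d_i-d_{i-1}\ge r$.

Every vertex will have a hidden *type*. Fig. 1 defines job types $J_i$, worker types $W_i$ and $B_i$, a *mass* $\mu$ for each type, and a *rate* $\kappa(s,t)$ for each job type $s$ and worker type $t$. Let $\Omega_i$ be the set of types with index at most $i$. The workers of type $W_i$ are the intended partners of the jobs of type $J_{i-1}$. The types $B_i$ and $J_i$ conceal them by making the degrees on each side equal.

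> **Construction Types**
>
> Create $J_0$, with mass $m_0=n^{2\sigma}/4$.
>
> **for** $i=1,\dots,N$ **do**
>
> 1. Create $W_i$ with mass $\mu(J_{i-1})$. Put $\kappa(J_{i-1},W_i)=r/\mu(W_i)$, and $\kappa(J_j,W_i)=0$ for $j<i-1$.
> 2. Create $B_i$ with mass 1. Put $\kappa(J_{i-1},B_i)=d_i-d_{i-1}-r$, and $\kappa(J_j,B_i)=d_i-d_{i-1}$ for $j<i-1$.
> 3. Let $m_i=2m_{i-1}(m_{i-1}+i)$ and $e_i=2d_im_{i-1}$. Create $J_i$ with mass $m_i-m_{i-1}$.
> 4. For each worker type $t\in\Omega_i$, let $f(t)=\sum_{j<i}\kappa(J_j,t)\mu(J_j)$ and put $\kappa(J_i,t)=(e_i-f(t))/\mu(J_i)$.
>
> **endfor**
>
> Perform Step 1 once more, with $i=N+1$.

Fig. 1. Construction Types.

For $1\le i\le N$, the job types in $\Omega_i$ have total mass $m_i$, and the worker types have total mass $m_{i-1}+i$.

**Lemma 2.1.** *All masses are at least 1, and $m_N+N\le Q$. For $1\le i\le N$ the following hold.*

(a) *Within $\Omega_i$, every job type $s$ has $\sum_t\kappa(s,t)\mu(t)=d_i$, and every worker type $t$ has $\sum_s\kappa(s,t)\mu(s)=e_i$. Also $0\le\kappa\le d_i$ on $\Omega_i$.*

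(b) *Every worker type $t\in\Omega_i$ has $\kappa(J_i,t)\mu(J_i)\ge e_i/2$. The rate $\kappa(J_i,t)$ is the same for all $t\in\Omega_{i-1}$.*

(c) *For $t\in\{W_i,B_i\}$ and $s\in\Omega_{i-1}$, the rate $\kappa(s,t)$ depends on $s$ only through whether $s=J_{i-1}$. Its two values differ by at most $r$. This also holds for $t=W_{N+1}$, with $i=N+1$.*

**Proof.** Since $m_0\ge N$, all masses are at least 1 and $4m_i\le(4m_{i-1})^2$. Hence $4m_N\le(4m_0)^{2^N}=Q$, and so $m_N+N\le Q$.

Use induction on $i$. Steps 1 and 2 raise the sum for each earlier job type from $d_{i-1}$ to $d_i$. Therefore $\sum_t f(t)\mu(t)=d_im_{i-1}$, and so $f(t)\le e_i/2$. Step 4 makes the sum for each worker type $e_i$. The sum for $J_i$ is
$$\frac{e_i(m_{i-1}+i)-d_im_{i-1}}{m_i-m_{i-1}}=d_i .$$
This proves (a). Part (b) follows, since $f(t)=e_{i-1}$ for $t\in\Omega_{i-1}$. Part (c) is read off from Steps 1 and 2. □

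The random graph $G$ has $n$ jobs and $2n$ workers. Each vertex independently receives a type of its side, with probability proportional to mass. Each job–worker pair $xy$ receives an independent uniform number $U_{xy}\in[0,n]$. It is an edge if $U_{xy}<\kappa(x,y)$, where a vertex stands for its type. An edge between types $J_0$ and $W_1$ is a *core edge*.

A partial $\beta$-assignment is *acceptable* if it has load at most $n^\sigma$ and misses at most $n^{1-\varepsilon}$ jobs. An instance is *good* if it satisfies the three conditions of the next lemma.

**Lemma 2.2.** *With probability $1-o(1)$:*

(a) *for $1\le\ell\le K$, every vertex lies in at most $4\Delta_\ell$ pairs with $U_{xy}<\Delta_\ell$; in particular, $G$ has maximum degree at most $n^\varepsilon$;*

(b) *$\beta(G)=1$;*

(c) *every acceptable partial $\beta$-assignment contains at least $3n/Q$ core edges.*

**Proof.** Chernoff's bound gives (a). It also shows that each job type $s$ occurs $(1+o(1))n\mu(s)/m_N$ times, and each worker type $t$ occurs $(2+o(1))n\mu(t)/m_N$ times.

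For each $i$, take the jobs of type $J_{i-1}$ and equally many workers of type $W_i$. They span a random bipartite graph of expected degree at least $r/(2Q)$, which is a positive power of $n$. Such a graph has a perfect matching with probability $1-o(1)$ [9]. This gives (b).

A job of type $J_0$ has neighbors only of types $W_1,B_1,\dots,B_N$. There are $\Theta(n^{1+2\sigma}/m_N)$ such jobs. The workers of types $B_1,\dots,B_N$ can take only $O(n^{1+\sigma}/m_N)$ of them, and only $n^{1-\varepsilon}=o(n/Q)$ can be missed. This gives (c). □

Two forms of Chernoff's bound are used below. They concern trials whose success probabilities are bounded conditionally on the past.

**(C1)** If each probability is at most $q$ and $z\ge6bq$, then the first $b$ trials contain $z$ or more successes with probability at most $2^{-z}$.

**(C2)** If each probability is at least $q$, then the first $\lceil 8(b+z)/q\rceil$ trials contain at most $b$ successes with probability at most $2^{-z}$.

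## 3. The forest game

This section shows that an algorithm which closes no cycles can hardly recognize the pairs of the next lower level. Fix $2\le\ell\le K$ and let $p=D_\ell^{-1/2}$.

For $(\ell-1)L<i\le\ell L$, *game $i$* has an unlimited supply of fresh jobs and workers. Their hidden types are drawn independently from $\Omega_i$, in proportion to mass. The *label* of a vertex is its type if that is $J_i$, $W_i$ or $B_i$, and is "old" otherwise. There are two moves.

- An *inspection* of a vertex returns its label.
- A *test* joins a job $x$ and a worker $y$ that lie in different components of the forest of all earlier tests. A hidden number $u$ is drawn uniformly from $[0,\Delta_\ell]$. The answer is 1 if $u<\kappa(x,y)$, and 0 otherwise.

A test is *marked* if $u<\Delta_{\ell-1}$ and both types lie in $\Omega_{(\ell-1)L}$. Marks are not shown to the player. Strategies may be randomized and must stop almost surely. A *play* consists of the strategy's random choices, moves and answers. A strategy is *open* if it inspects every vertex before using it.

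Say that a strategy $\mathcal A$ *reduces to* a strategy $\mathcal A'$ under the following conditions. The play of $\mathcal A'$ determines a play of $\mathcal A$, in which some tests are designated as *copies* of distinct tests of $\mathcal A'$. After the game of $\mathcal A'$ ends, hidden types and numbers for $\mathcal A$ can be drawn so that:

1. the play of $\mathcal A$ and these hidden values have the distribution of the true game;
2. a copy is marked exactly when its original is marked;
3. given the whole game of $\mathcal A'$, including its hidden values, any $b$ tests of $\mathcal A$ that are not copies are all marked with probability at most $p^b$.

This relation is transitive. Indeed, draw the hidden values for one strategy after another, call a copy of a copy a copy, and multiply the bounds in condition 3.

**Lemma 3.1.** *Let $(\ell-1)L+2\le i\le \ell L$. Every open strategy $\mathcal A$ for game $i$ reduces to a strategy $\mathcal A'$ for game $i-1$ with the following property. For all $b,z\ge1$, the probability that $\mathcal A$ makes at most $b$ tests while $\mathcal A'$ makes more than $6br/\Delta_\ell+z$ inspections is at most $2^{-z}$.*

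**Proof.** The strategy $\mathcal A'$ draws the labels itself and uses fresh vertices of game $i-1$ for the old ones. It performs every test between two old vertices, and these tests are the copies.

For any other test it draws $u$ itself. If the job has type $J_i$, then the rate is known by Lemma 2.1(b). Otherwise the job is old, and the rate is one of two known values by Lemma 2.1(c). In that case $\mathcal A'$ inspects the job only if $u$ falls between the two values. The inspection tells whether the type is $J_{i-1}$, and so settles the answer.

Each test causes an inspection with probability at most $r/\Delta_\ell$, so (C1) applies. A test that is not a copy has an end whose type is outside $\Omega_{i-1}$, and is never marked. □

The next reduction returns to open strategies. Its cost depends only on the number of inspections.

In game $i$, write $\bar\mu$ for the distribution of types on either side. Put $\lambda_1=\kappa/\Delta_\ell$ and $\lambda_0=1-\lambda_1$, regarded as symmetric functions of a job type and a worker type. By Lemma 2.1(a), a test against a fresh vertex gives answer $a$ with a probability $\omega_a$ that does not depend on the type or the side of the other vertex. Moreover,
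$$\frac1{2^{N+1}Q}\le\omega_1=\frac{d_i}{(m_{i-1}+i)\Delta_\ell}\le\frac12\le\omega_0. \tag{1}$$
Given the answer $a$ and the type $s$ of the other vertex, the fresh vertex has type $t$ with probability
$$P_a(s,t)=\lambda_a(s,t)\bar\mu(t)/\omega_a .$$
For every worker type $s$,
$$P_a(s,J_i)\ge 1/4. \tag{2}$$
For $a=1$ this follows from Lemma 2.1(b). For $a=0$ it follows from $\lambda_0\ge1/2$ and $\bar\mu(J_i)\ge1/2$. By Lemma 2.1(b), the value $P_a(s,J_i)$ is determined by the label of $s$.

Algorithm Lazy (Fig. 2) answers most tests of $\mathcal A$ by coin tosses. It *realizes* a vertex of $\mathcal A$, that is, identifies it with a vertex of its own game, only when necessary. By (2), this requires only a short look backwards, as in coupling from the past [12].

A component of the forest of $\mathcal A$ is *active* if $\mathcal A$ has inspected one of its vertices, and *passive* otherwise. Each unrealized vertex of an active component has a *parent*, and following parents leads to a realized vertex.

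> **Algorithm Lazy**
>
> **Input:** A strategy $\mathcal A$ for game $i$.
> **Output:** A play of $\mathcal A$, produced by an open strategy for game $i$.
>
> **for** each move of $\mathcal A$ **do**
>
> *Case 1: a test with an end $y$ in a passive component.* Let $x$ be the other end. Answer $a$ with probability $\omega_a$. If the component of $x$ is active, root the component of $y$ at $y$ and make $x$ the parent of $y$.
>
> *Case 2: a test between two active components.* Call Realize for both ends, perform the test, and report its answer.
>
> *Case 3: an inspection of $x$.* If the component of $x$ is passive, root it at $x$ and identify $x$ with a fresh vertex. Otherwise call Realize$(x)$. Report the label.
>
> **endfor**
>
> **Procedure Realize$(x)$**
>
> 1. Follow parents along $x=x_k,x_{k-1},\dots,x_0$, where $x_0$ is the first realized vertex.
> 2. For the jobs among $x_k,\dots,x_1$, in this order, toss a coin with head probability $1/4$, stopping at the first head. If $x_j$ gets a head, identify it with a fresh job of type $J_i$, found by inspections. If there is no head, let $j=0$.
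> 3. For $v=j+1,\dots,k$, let $a$ be the answer given earlier for $x_{v-1}x_v$. Test $x_{v-1}$ against fresh vertices until one is accepted, and identify $x_v$ with it. A vertex is rejected if its answer is not $a$. If its answer is $a$ and its type is $J_i$, it is rejected with probability $1/(4P_a(x_{v-1},J_i))$. Otherwise it is accepted.

Fig. 2. Algorithm Lazy.

**Lemma 3.2.** *Every strategy $\mathcal A$ for game $i$ reduces to the open strategy Lazy. There is a constant $C$ such that, for all $b,z\ge1$, the probability that $\mathcal A$ makes at most $b$ inspections while Lazy makes more than $CQ(b+z)$ tests is at most $2^{1-z}$.*

**Proof.** At any moment, define a *completion* of the types of $\mathcal A$ as follows. Realized vertices keep their types. Each passive component is rooted arbitrarily, and the type of its root is drawn from $\bar\mu$. Every other vertex draws its type from $P_a(s,\cdot)$, where $s$ is its parent's type and $a$ is the answer on the edge to its parent.

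On a passive component the resulting law is proportional to
$$\prod_x\bar\mu(x)\prod_{xy}\lambda_{a(xy)}(x,y),$$
so the choice of root does not matter.

We show by induction on the moves that the play and the completion have the joint law of the true game.

In Case 1, root the component of $y$ at $y$. In the true game, the answer $a$ multiplies the probability of a configuration of types by $\lambda_a(x,y)$. The identity
$$\bar\mu(y)\lambda_a(x,y)=\omega_aP_a(x,y)$$
shows that Lazy produces the same joint law.

Next, Realize leaves the law of the completion unchanged. By (2), for each worker type $s$, the law $P_a(s,\cdot)$ is a mixture of the point mass at $J_i$, with weight $1/4$, and a law $P'_a(s,\cdot)$, with weight $3/4$. The coin that chooses between them is independent of $s$. Step 2 exposes some of these coins. A head fixes the type of $x_j$ and gives no information about its ancestors. Step 3 then draws the remaining types on the path by rejection sampling, from $P_a$ for workers and from $P'_a$ for jobs. All other types can still be drawn from their parents.

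Likewise, the first alternative of Case 3 only draws the type of a root. Once the vertices concerned are realized, Cases 2 and 3 follow the rules of the true game. This completes the induction.

The copies are the tests handled in Case 2 and the tests $x_{v-1}x_v$ of Step 3. The original of the latter is the accepted test. A copy takes the number $u$ of its original. The other numbers are drawn conditionally on the types and answers. Conditions 1 and 2 of a reduction follow.

A test that is not a copy is of one of two kinds. If it joins a job that got a head to its parent, then it has an end of type $J_i$ and is unmarked. Otherwise it joins an unrealized vertex to its parent in the final completion. Draw the type of this vertex and the number $u$ together, parents first. Their law is that of a fresh vertex and a uniform number, conditioned on an event of probability $\omega_a$. By (1), the test is marked with conditional probability at most
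$$\frac{\Delta_{\ell-1}}{\Delta_\ell\,\omega_a}\le 2^{N+1}QD_\ell^{\delta-1}\le p.$$
This gives condition 3.

It remains to count tests when $\mathcal A$ makes at most $b$ inspections. Only an inspection increases the number of active components, and Case 2 decreases it. So Case 2 occurs at most $b$ times, and there are at most $3b$ calls of Realize. Each call sees at most one head. By (C2), there are $O(b+z)$ tosses, except with probability $2^{-z}$.

A call with $j$ tosses realizes at most $2j+1$ vertices, so there are $O(b+z)$ acceptances. Each attempt in Step 3 is accepted with probability at least $3\omega_1/4$. By (1) and (C2), there are $O(Q(b+z))$ attempts, except with a further probability $2^{-z}$. □

**Lemma 3.3.** *Let $z\ge1$, and let $R\ge1$ and $g\ge Q^2z$ be integers. Consider an open strategy for game $\ell L$ with at most $3n$ tests. Suppose that its play determines a family $\mathcal Y$ of $R$-element sets of tests, and that always $|\mathcal Y|p^R\le g/6$. Then the probability that $2g$ pairwise disjoint members of $\mathcal Y$ consist of marked tests is at most $3L\,4^{-z}$.*

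**Proof.** Apply Lemma 3.1 and then Lemma 3.2, both with $2z$ in place of $z$. This passes from an open strategy for game $i$ to an open strategy for game $i-1$. Except with probability $3\cdot4^{-z}$, a bound $b$ on the number of tests becomes
$$CQ(6br/\Delta_\ell+4z)\le pb+4CQz .$$
Do this $L-1$ times. Since $p^{L-1}\le n^{-2}$, the last strategy makes at most $1+8CQz\le g$ tests, except with probability $3(L-1)4^{-z}$.

Condition on a game of the last strategy with at most $g$ tests. At most $g$ tests of the first strategy are copies. Among any $2g$ disjoint members of $\mathcal Y$, at least $g$ therefore contain no copy. By condition 3, the probability that $g$ such members are entirely marked is at most
$$\binom{|\mathcal Y|}{g}p^{Rg}\le(\mathrm e/6)^g\le4^{-z}. \qquad □$$

## 4. The cardinality β-assignment problem

Run a decision tree on the adjacency matrix of the random graph, and assume that it never repeats a query. Let $V_\ell$ be the set of vertices with types in $\Omega_{\ell L}$. Let $F_\ell$ be the graph of the queried pairs $xy$ inside $V_\ell$ with $U_{xy}<\Delta_\ell$. Such a pair need not be an edge of $G$. Clearly $F_{\ell-1}\subseteq F_\ell$.

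Let $c_\ell$ be the number of pairs that close a cycle in $F_\ell$ when they are queried. The other pairs of $F_\ell$ form a forest $\Phi_\ell$.

**Lemma 4.1.** *Let $2\le\ell\le K$, and let $z,R,g$ be as in Lemma 3.3. Suppose that a rule assigns to each leaf and each forest of job–worker pairs a family $\mathcal Y$ of $R$-element sets of edges of that forest, with $|\mathcal Y|D_\ell^{-R/2}\le g/6$. Apply it to the leaf reached and to $\Phi_\ell$. Then*
$$\Pr[\,c_\ell\le z\text{ and }F_{\ell-1}\text{ contains }2g\text{ disjoint members of }\mathcal Y\,]\le3L\,2^{-z}.$$

**Proof.** Modify the run by answering each query that closes a cycle in $F_\ell$ with a fair coin. The modified run is an open strategy for game $\ell L$, as follows.

The strategy itself draws the set $V_\ell$, the types outside $V_\ell$, the numbers $U_{xy}$ of the pairs not inside $V_\ell$, and the set of pairs inside $V_\ell$ with $U_{xy}<\Delta_\ell$. It takes fresh vertices for $V_\ell$ and inspects them. By Lemma 2.1(b) and (c), it can now answer every query not inside $V_\ell$. A query inside $V_\ell$ with $U_{xy}\ge\Delta_\ell$ has answer 0. Each remaining query either closes a cycle or is a test. A test is marked exactly when it belongs to $F_{\ell-1}$.

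By Lemma 3.3, the modified run has $2g$ disjoint marked members with probability at most $3L\,4^{-z}$. On any fixed instance with $c_\ell\le z$, it coincides with the true run with probability at least $2^{-z}$. The bound follows. □

Let $h=\lfloor n^{2-20\delta}\rfloor$. Given a number $k$, put $w=\lceil n^\delta k\rceil$, and call a set of at most $w$ pairs *rich* if it contains at least $w/Q$ core edges.

**Lemma 4.2.** *Let $n^{8\delta}\le k\le n^{1-20\delta}$. Consider a decision tree of depth at most $h$ in which each leaf names at most $w$ pairs. The probability that the instance is good and the named set is rich is $O(2^{-k})$.*

**Proof.** Extend the tree so that it queries all the named pairs. Its depth is then at most $2h$. Put
$$z_\ell=\max\{k,\;n^{1-(18+K-\ell)\delta}\}\qquad(2\le\ell\le K).$$
Then $z_K=n^{1-18\delta}$ and $z_2=k$. We show that, outside events of total probability $O(2^{-k})$, good instances have $c_\ell\le z_\ell$ for all these $\ell$.

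Each query belongs to $F_K$ with conditional probability at most $\Delta_K/n$. So (C1) gives the claim for $\ell=K$.

Suppose that $c_\ell\le z_\ell$, where $\ell\ge3$. Let $R=6K^{K+1-\ell}$, so that $D_\ell^{-R/2}=n^{-3}$. Let $\mathcal Y$ consist of the paths with $R$ edges in $\Phi_\ell$. There are at most $9n^2$ of them. Apply Lemma 4.1 with $z=z_\ell$ and $g=\lceil Q^2z_\ell\rceil$. Outside its exceptional event, a maximal family of vertex-disjoint $R$-edge paths in $F_{\ell-1}$ has at most $2g+z_\ell$ members, since at most $z_\ell$ members use an edge outside $\Phi_\ell$.

By Lemma 2.2(a), a ball of radius $R$ in $F_{\ell-1}$ has at most
$$\rho=(4\Delta_{\ell-1}+1)^R=O(n^{6\delta})$$
vertices. Every vertex in a component with more than $\rho$ vertices is therefore the start of an $R$-edge path. That path meets the maximal family. Hence these components contain at most
$$(R+1)(2g+z_\ell)\rho\le n^{7\delta}z_\ell$$
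vertices altogether. It follows that at most
$$b=n^{14\delta}z_\ell^2+n\rho$$
job–worker pairs lie in a common component of the final graph $F_{\ell-1}$.

Now fix all types, and expose the numbers $U_{xy}$ in the order of the queries. Regard a query as a trial if its ends are already connected in $F_{\ell-1}$. A trial closes a cycle with conditional probability $\Delta_{\ell-1}/n$, and no other query closes one. In the situation above there are at most $b$ trials. Furthermore,
$$6b\Delta_{\ell-1}/n\le n^{-3\delta}z_\ell+n^{7\delta}\le z_{\ell-1}.$$
By (C1), applied to the first $b$ trials, $c_{\ell-1}\le z_{\ell-1}$ outside an event of probability at most $2^{-k}$. This proves the claim.

Finally, suppose that $c_2\le k$ and the named set is rich. Its core edges lie in $F_1$, and all but at most $k$ of them lie in $\Phi_2$. Apply Lemma 4.1 with $\ell=2$, $z=k$, $R=1$ and $g=\lceil w/(3Q)\rceil$, taking for $\mathcal Y$ the named edges of the forest. Its hypotheses hold because $g\ge Q^2k$ and $wD_2^{-1/2}\le g/6$. Since $w/Q-k\ge2g$, the present event has probability at most $3L\,2^{-k}$. □

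**Theorem 4.3.** *For every $0<\varepsilon<1$ there is a $\sigma>0$ such that the following holds for all large $n$. Consider graphs $G$ with $n$ jobs, $2n$ workers, maximum degree at most $n^\varepsilon$ and $\beta(G)=1$, given by their adjacency matrices. Suppose that a randomized branching program with time $\tau$ and space $M$ prints, on each such graph and with probability at least $2/3$, a partial $\beta$-assignment of load at most $n^\sigma$ that misses at most $n^{1-\varepsilon}$ jobs. Then*
$$\tau M\ge n^{3-\varepsilon}.$$

**Proof.** We prove the stronger bound
$$\tau M\ge n^{3-41\delta}. \tag{3}$$
Assume that $\tau\le n^3$. By Lemma 2.2 and averaging, there is a deterministic program such that, with probability at least $1/2$, the instance is good and the output is acceptable.

For $k$ in the range of Lemma 4.2, divide such an output into *windows* of $w$ consecutive pairs, the last possibly shorter. The windows that are not rich contain at most $2n/Q$ core edges altogether. By Lemma 2.2(c), at least $n/(Qw)$ windows are rich.

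First suppose that $k=M+n^{8\delta}$ is at most $n^{1-20\delta}$. From each node of the program, form the decision tree that runs for $h$ steps and names the first $w$ pairs printed. There are $O(n^32^M)$ nodes. By Lemma 4.2, the probability that the instance is good and one of these trees names a rich set is $O(n^32^{M-k})=o(1)$.

So there is a good instance with an acceptable output in which every rich window spans more than $h$ steps. Different windows span disjoint sets of steps. Therefore
$$\tau\ge\frac{hn}{Qw}\ge\frac{n^{3-22\delta}}{k}\ge\frac{n^{3-31\delta}}{M}.$$

Otherwise $M\ge n^{1-20\delta}/2$, and it suffices to show that $\tau>h$. If $\tau\le h$, take $k=n^{8\delta}$. For each $j\le n$, regard the whole program as a decision tree that names the $j$th window. By Lemma 4.2, the probability that the instance is good and some window is rich is $O(n2^{-k})=o(1)$. This is a contradiction. □

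The exponent 3 cannot be raised, as the following greedy method shows (compare [10]). Fix an integer $j>1/\sigma$ and let $b=\lceil n^{1/j}\rceil$. Scan the matrix $j$ times. In each scan, give each unassigned job to a neighbor that has received fewer than $b$ jobs during that scan, if there is one.

Suppose that a scan starts with $v$ unassigned jobs and leaves $v'$. Since $\beta(G)=1$, the jobs left have at least $v'$ neighbors, each of which has received $b$ jobs. Hence $v'\le v/(b+1)$, and $j$ scans assign every job. The load is at most $jb\le n^\sigma$, the time is $O(n^2)$, and the space is $O(n\log n)$. Whether a product near $n^3$ can also be attained with much less memory is left open.

Theorem 4.3 also applies to adjacency lists. A *list query* asks for the degree of a vertex on either side, or for a specified entry of its sorted list of neighbors.

**Corollary 4.4.** *If the program of Theorem 4.3 uses list queries instead, then $\tau M\ge n^{2-\varepsilon}$.*

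**Proof.** A list query can be answered by at most $2n$ matrix queries with $O(\log n)$ further bits of space. Apply (3). □

These graphs have $|S||E|\le n^{2+\varepsilon}$. So, with $n^{o(1)}$ memory, the bound $O(|S||E|)$ of [7] admits no polynomial improvement for adjacency lists either.

Lemma 4.2 has a further consequence that involves no limit on space. A *local algorithm* receives one job and a random string shared by all jobs, makes list queries, and names a worker for that job. Mitrović, Rubinfeld and Singhal [11] proved lower bounds of order $\sqrt n$ at constant load for edge orientations, which is the special case of two workers per job. Larger degrees give a nearly linear bound.

**Corollary 4.5.** *Suppose that, on each graph of Theorem 4.3, the answers of a local algorithm form a $\beta$-assignment of load at most $n^\sigma$ with probability at least $2/3$. Then it makes at least $n^{1-\varepsilon}$ queries for one job in the worst case.*

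**Proof.** Let $q$ be its worst-case number of queries. Take $k=n^{8\delta}$, and run it on $w$ distinct random jobs. If the instance is good and the string is successful, the expected number of core edges named is at least $3w/Q$. The named set is then rich with probability at least $2/Q$.

By averaging, fix the string and the jobs so that the instance is good and the set is rich with probability at least $1/Q$. This is a decision tree with at most $2nqw$ matrix queries. Lemma 4.2 forces $2nqw>h$, and so $q\ge n^{1-30\delta}$. □

## 5. The bottleneck and the weighted β-assignment problems

For these two problems the lower bound holds even when every worker is qualified for every job, so that $\beta(G)=1$ is known in advance.

**Theorem 5.1.** *Let $\varepsilon$ and $\sigma$ be as in Theorem 4.3, and let $n$ be large. Let the input be a matrix of weights 0 and 1 on the complete bipartite graph with $n$ jobs and $2n$ workers. Suppose that a randomized branching program with time $\tau$ and space $M$ performs one of the following tasks on every input, with probability at least $2/3$.*

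(a) *It prints a $\beta$-assignment of load at most $n^\sigma$ whose minimum weight is at least the bottleneck optimum at load 1.*

(b) *It prints a $\beta$-assignment of load at most $n^\sigma$ whose total weight is at least the weighted optimum at load 1, less $n^{1-\varepsilon}$.*

*Then $\tau M\ge n^{3-\varepsilon}$.*

**Proof.** Use the adjacency matrix of a graph $G$ of Theorem 4.3 as the weight matrix. The bottleneck optimum is 1 and the weighted optimum is $n$. In either task, at most $n^{1-\varepsilon}$ printed pairs have weight 0.

Modify the program so that it queries each pair before printing it and omits the pairs of weight 0. This at most doubles the time and adds $O(\log n)$ bits of space. The new output is an acceptable partial $\beta$-assignment of $G$. Inequality (3) gives the result. □

## References

[1] S. Assadi, A. Bernstein, Z. Langley, L.C. Lau and R. Wang, Streaming and communication complexity of load-balancing via matching contractors, arXiv:2410.16094 (2024).

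[2] A. Azarmehr, S. Behnezhad, M. Roghani and A. Rubinstein, Tight pair query lower bounds for matching and earth mover's distance, arXiv:2510.16351 (2025).

[3] P. Beame, A general sequential time-space tradeoff for finding unique elements, *SIAM Journal on Computing* 20 (1991).

[4] S. Behnezhad, M. Roghani and A. Rubinstein, Local computation algorithms for maximum matching: new lower bounds, arXiv:2311.09359 (2023).

[5] S. Behnezhad, M. Roghani and A. Rubinstein, Approximating maximum matching requires almost quadratic time, arXiv:2406.08595 (2024).

[6] A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, *SIAM Journal on Computing* 11 (1982).

[7] G.J. Chang and P.-H. Ho, The β-assignment problems, *European Journal of Operational Research* 104 (1998).

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proceedings of FOCS* (2022).

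[9] P. Erdős and A. Rényi, On random matrices, *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8 (1964).

[10] C. Konrad and A. Rosén, Approximating semi-matchings in streaming and in two-party communication, arXiv:1304.6906 (2013).

[11] S. Mitrović, R. Rubinfeld and M. Singhal, Locally computing edge orientations, *Proceedings of ESA* (2024).

[12] J.G. Propp and D.B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms* 9 (1996).
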